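# A Minimum Principle for Control Problems Stopped at an Unknown Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum principle of Boukas, Haurie, and Michel requires the stopping time to have an intensity that is a regular function of the current state and control. We extend it to systems that also stop when one of finitely many random outputs first exceeds an unknown threshold, so that the risk depends on a running maximum. The threshold must have a bounded conditional density, with a suitably integrable bound. The optimal pair must have finite cost and satisfy an integrability condition, which is void without a threshold and automatic for a bounded pair under positive discounting. No controllability, dominating discount, or monotonicity of the outputs is assumed. The adjoint variable is driven by a measure placed on the times at which records are attained. The density condition is sharp: for every law without a bounded density, there is a smooth problem with two random outputs that has no nontrivial locally integrable multiplier. For a single deterministic output and under further regularity conditions, we compute the jumps of the adjoint variable at isolated peaks and derive conditions for optimal steady states.

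**Key Words.** Random stopping time, unknown threshold, running maximum, infinite horizon, minimum principle.

## 1. Introduction

This paper gives necessary optimality conditions for a control system whose risk of being stopped depends on its whole past. Boukas, Haurie, and Michel (Ref. 1, Theorem 5.1) treated a stopping time with intensity $q(x,u)$. Building on Halkin (Ref. 2) and Michel (Ref. 3), they obtained a minimum principle whose Hamiltonian contains the expected cost-to-go. Their Assumption A1 asks, among other things, that the system can be brought to rest at all late points of the optimal trajectory. Uncertain horizons were studied further by Sorger (Ref. 4). An intensity model is an ordinary infinite-horizon problem, so the results of Aseev and Veliov (Ref. 5) and Khlopin (Ref. 6) also apply to it under their respective hypotheses.

A different situation arises when a machine fails, or an ecosystem collapses, as soon as some output passes a critical level that nobody knows. Levels already reached are then known to be safe, and the risk depends on the record of the output. Adding the record to the state makes the dynamics discontinuous, and the results above no longer apply. Where the output rises through new levels, the threshold can be converted into an intensity, as in Nævdal (Ref. 7). Models with a single stock have been analyzed by Tsur and Zemel (Ref. 8) and, with delays, by Liski and Salanié (Ref. 9).

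The closest mathematical results have no infinite horizon. Barron (Ref. 10) proved a maximum principle for minimax costs. The running maximum is a simple hysteresis operator, and Brokate and Krejčí (Ref. 11) derived optimality conditions for systems with hysteresis by regularization. Brokate and Christof (Ref. 12) found exact first-order conditions for the scalar stop operator, when its input is itself the control and the feasible directions are dense. Geiersbach and Henrion (Ref. 13) and the recent preprint in Ref. 14 differentiate the probability that a random maximum stays below a level. The averaged measures on active sets that arise there are of the same kind as ours.

Our main result, Theorem 5.1, allows an intensity and a threshold together. The state dimension and the control set are arbitrary, controls are locally bounded, and the horizon is infinite. The outputs may fall, slide along their record, or return to it infinitely often. Stopping may be harmful at some times and beneficial at others. Besides the usual smoothness and a finite optimal cost, we need a density bound (Assumption B1) and an integrability condition along the optimal pair (Assumption B2).

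Both assumptions are void when there is no threshold. We then recover the theorem of Ref. 1 without Assumption A1. We claim no priority for that special case, which needs only the truncation method of Refs. 2–3. To our knowledge, the principle with a threshold is new. So is its converse, Theorem 6.1, which identifies the laws of an independent threshold for which the principle always holds.

Two devices in the proof are classical: diffuse control variations (see Ref. 15), and the representation of a nonconvex directional derivative by a family of convex majorants, due to Pshenichnyi and to Demyanov and Rubinov (see Ref. 16).

## 2. Optimal Control with an Unknown Threshold

The state $x\in\mathbb R^p$ obeys
$$\dot x(t)=f(x(t),u(t)),\qquad x(0)=x^0,\qquad u(t)\in U\subset\mathbb R^d. \tag{1}$$
We are given a discount rate $\rho\ge0$, an intensity $q(x,u)$, a running cost $L(x,u)$, and a stopping cost $\Phi(x)$. The functions $f,q,L,\Phi$ and their gradients in $x$ are continuous on $\mathbb R^p\times\mathbb R^d$, and $q,L,\Phi$ are nonnegative for $u\in U$. Gradients and adjoint variables are row vectors. A pair $(u(\cdot),x(\cdot))$ is *admissible* if $u(\cdot)$ is measurable and bounded on bounded intervals, and $x(\cdot)$ solves (1) on $[0,\infty)$.

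The system can stop for two reasons. The first is the time $T_0$ of Ref. 1, with
$$P[T_0>t]=\exp\Big[-\int_0^t q(x(s),u(s))\,ds\Big].$$
For the second, let $\xi$ be a random element of a measurable space and $\Theta$ a random variable in $(-\infty,+\infty]$. The pair $(\xi,\Theta)$ is unobserved, unaffected by the control, and independent of $T_0$. The *outputs* $h_k(x,\xi)$, $k=1,\dots,K$, are measurable in $\xi$ and continuously differentiable in $x$. Set
$$T_1=\inf\{t\ge0:\ \max_k h_k(x(t),\xi)>\Theta\},\qquad T=\min(T_0,T_1).$$
The problem is to minimize, over admissible pairs,
$$g(u(\cdot))=E\Big[\int_0^T e^{-\rho t}L(x(t),u(t))\,dt+e^{-\rho T}\Phi(x(T))\,1_{\{T<\infty\}}\Big]. \tag{2}$$

Let $F(\theta,\xi)=P[\Theta<\theta\mid\xi]$ be a regular conditional distribution function, and put
$$\bar h(r,\xi)=\max_k\max_{|x|\le r}|h_{k,x}(x,\xi)|.$$

**Assumption B1.** The function $F(\cdot,\xi)$ is Lipschitz with a measurable constant $\kappa(\xi)$, and $E[\kappa(\xi)\bar h(r,\xi)]<\infty$ for every $r$.

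**Remark 2.1.** The model of Ref. 1 is the case $\Theta\equiv\infty$, in which we take $F=0$ and $\kappa=0$. Separate thresholds $\Theta_1,\dots,\Theta_K$ for deterministic outputs $\tilde h_k(x)$ are also covered: take $\Theta=\Theta_1$, $\xi_k=\Theta_k-\Theta_1$, and $h_k=\tilde h_k-\xi_k$. Assumption B1 then holds if the thresholds have a bounded joint density with compact support.

## 3. Deterministic Form of the Cost

For an admissible pair, define the record and the survival function
$$m(t,\xi)=\max_{0\le s\le t}\max_k h_k(x(s),\xi),\qquad S(t)=1-E\,F(m(t,\xi),\xi). \tag{3}$$
For $t>0$, the events $\{T_1<t\}$ and $\{\Theta<m(t,\xi)\}$ coincide, so $S(t)=P[T_1\ge t]$. Under B1, $S$ is continuous and $S(t)=P[T_1>t]$ for all $t\ge0$.

Put $\ell=L+q\Phi$, and introduce two auxiliary states:
$$\dot z=\rho+q(x,u),\qquad \dot c=e^{-z}\ell(x,u),\qquad z(0)=c(0)=0. \tag{4}$$
Write $D=e^{-z}$ and
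$$C(t)=c(t)+D(t)\Phi(x(t))\quad(t<\infty),\qquad C(\infty)=c(\infty).$$
Averaging over $T_0$ shows that $C(t)$ is the expected cost when the threshold is crossed at time $t$. Hence
$$g(u(\cdot))=E\,C(T_1). \tag{5}$$
The rate at which a postponement of the crossing saves cost is
$$w(t)=-\dot C(t)=D(t)\,[\rho\Phi-L-\Phi_xf](x(t),u(t)). \tag{6}$$
It may have either sign. Our second assumption concerns only the pair under examination.

**Assumption B2.** Either $\Theta\equiv\infty$, or
$$\int_0^\infty|w(t)|\,dt<\infty\quad\text{and}\quad\lim_{t\to\infty}D(t)\Phi(x(t))=0. \tag{7}$$

Condition (7) holds for any bounded pair if $\rho>0$. By Fubini's theorem, it implies that
$$E\,C(\tau)=C(0)-\int_0^\infty w(t)P[\tau\ge t]\,dt \tag{8}$$
for every random time $\tau$ in $[0,\infty]$.

For a pair of finite cost, the remaining cost
$$R(t)=E\big[(C(T_1)-c(t))1_{\{T_1>t\}}\big]$$
is finite. Under B1, Tonelli's theorem gives
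$$R(t)=\int_t^\infty SD\ell\,ds-\int_t^\infty D\Phi\,dS. \tag{9}$$

We shall also vary the speed of time. Let $X=(x,z,c)$, and write (1) and (4) together as $\dot X=\mathbf f(X,u)$. Consider
$$\dot X=v\,\mathbf f(X,u),\qquad (u,v)\in U\times[1/2,2]. \tag{10}$$
The bi-Lipschitz change of time $t\mapsto\int_0^t v\,ds$ turns a solution of (10) into an admissible pair and leaves $C(T_1)$ unchanged. Therefore, if $u^*$ is optimal for (2), then $(u^*,1)$ minimizes (5) for the system (10).

## 4. First Variation of the Cost

In Sections 4 and 5, B1 holds and $(u^*,x^*)$ is an admissible pair of finite cost satisfying B2. Unmarked quantities such as $S,D,R,w,m,f_x$ are evaluated along this pair.

The record standing at time $t$ is attained on the compact set
$$A(t,\xi)=\{(s,k):\ 0\le s\le t,\ h_k(x^*(s),\xi)=m(t,\xi)\}.$$
A *selection* is a measurable map $\sigma$ with $\sigma(t,\xi)\in A(t,\xi)$. One example takes the least $s$ and then the least $k$. Given $\sigma$, set
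$$A^\sigma(t,\xi)=\begin{cases}A(t,\xi),&w(t)\ge0,\\ \{\sigma(t,\xi)\},&w(t)<0.\end{cases}$$
Let $J(t,\xi)\subset[0,\kappa(\xi)]$ be the closed interval between the lower and upper limits of
$$\frac{F(m(t,\xi)+\delta,\xi)-F(m(t,\xi),\xi)}{\delta}$$
as $\delta\to0$ from both sides. If $F(\cdot,\xi)$ is differentiable at $m(t,\xi)$, this interval reduces to the derivative.

Let $\Gamma^\sigma(t,\xi)$ be the set of row-vector measures on $[0,\infty)$ of the form
$$y\mapsto w(t)\int h_{k,x}(x^*(s),\xi)\,y(s)\,\pi(ds,dk), \tag{11}$$
where $\pi$ is a nonnegative measure on $A^\sigma(t,\xi)$ with total mass in $J(t,\xi)$.

**Definition 4.1.** A *record measure for $\sigma$* is a locally finite row-vector measure on $[0,\infty)$ of the form
$$\omega=E\int_0^\infty\omega_{t,\xi}\,dt,\qquad \omega_{t,\xi}\in\Gamma^\sigma(t,\xi)\ \text{ a.e.} \tag{12}$$
This means that, for every continuous $y$ with compact support, $\langle\omega_{t,\xi},y\rangle$ is measurable in $(t,\xi)$ and integrates to $\langle\omega,y\rangle$.

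By B1, B2, and dominated convergence, (12) may also be evaluated on points and bounded intervals. The support function of $\Gamma^\sigma(t,\xi)$ is
$$Q_{t,\xi}(y)=\max\{w(t)\varphi\,h_{k,x}(x^*(s),\xi)y(s):\ \varphi\in J(t,\xi),\ (s,k)\in A^\sigma(t,\xi)\}.$$
Put
$$Q^\sigma(y)=E\int_0^\infty Q_{t,\xi}(y)\,dt.$$

**Lemma 4.1.** There is a separable Banach space $\mathcal Y$ of continuous functions $[0,\infty)\to\mathbb R^p$, containing those with compact support, on which $Q^\sigma$ is sublinear and continuous. The set $\mathcal M=\{\omega\in\mathcal Y^*:\omega\le Q^\sigma\}$ is convex and weak\* compact, and $Q^\sigma(y)=\max_{\omega\in\mathcal M}\langle\omega,y\rangle$. Every element of $\mathcal M$ is a record measure for $\sigma$.

**Proof.** Let $r_n=\max_{[0,n+1]}|x^*|$. Choose a positive, continuous, nonincreasing function $\psi$ with
$$\sum_{n\ge0}\psi(n)\,E[\kappa(\xi)\bar h(r_n,\xi)]<\infty.$$
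Let $\mathcal Y$ consist of the continuous $y$ with $y/\psi\to0$ at infinity, with norm $\sup|y|/\psi$. Its dual consists of the measures with $\int\psi\,d|\omega|<\infty$.

The measurable maximum theorem (Ref. 17, Theorem 18.19) states that maximizing a Carathéodory function over a measurable correspondence with nonempty compact values gives a measurable value, a measurable correspondence of maximizers, and a measurable maximizer. Applied twice, it shows that $A$ and $Q_{t,\xi}(y)$ are measurable in $(t,\xi)$. Here the endpoints of $J$ are measurable because rational $\delta$ suffice to define them. Moreover,
$$|Q_{t,\xi}(y)|\le |w(t)|\,\kappa(\xi)\sum_n\psi(n)\bar h(r_n,\xi)\,\|y\|.$$
The coefficient of $\|y\|$ is integrable by B2. Thus $Q^\sigma$ is sublinear and continuous, and the Hahn–Banach and Alaoglu theorems give the stated properties of $\mathcal M$, except the last.

For the last, we use Strassen's theorem (Ref. 18, Theorem 1). On a separable Banach space, consider a measurable family of continuous sublinear functionals with integrable norms. Any linear functional dominated by their integral is the integral of a weak\* measurable family of linear functionals, each dominated by the corresponding sublinear one. The theorem is stated for a probability measure, to which $dt\,dP$ is reduced by the density $e^{-t}$.

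We obtain (12) with $\omega_{t,\xi}\le Q_{t,\xi}$. Since $\Gamma^\sigma(t,\xi)$ is convex and weak\* compact, this inequality means that $\omega_{t,\xi}\in\Gamma^\sigma(t,\xi)$. □

Next we vary the control. Fix $N>0$, intervals $I_i\subset[0,N]$, and points $(u_i,v_i)\in U\times[1/2,2]$, for $i=1,\dots,n$. Put
$$\Delta_i(t)=1_{I_i}(t)\,[v_i\mathbf f(X^*(t),u_i)-\mathbf f(X^*(t),u^*(t))].$$
For $a\in\mathbb R^n_+$, write $\Delta_a=\sum a_i\Delta_i=(\Delta_a^x,\Delta_a^z,\Delta_a^c)$. Let $Y_a=(y_a,\zeta_a,\gamma_a)$ solve
$$\dot Y_a=\mathbf f_XY_a+\Delta_a\quad\text{on }[0,N],\qquad Y_a(0)=0. \tag{13}$$
Extend $y_a$ by $y_a(t)=(N+1-t)^+y_a(N)$ for $t>N$. The map $a\mapsto y_a\in\mathcal Y$ is then linear.

**Lemma 4.2.** Let $a$ range over a compact subset of $\mathbb R^n_+$. For small $\varepsilon>0$, there are uniformly bounded controls for (10) on $[0,N]$, equal to $(u^*,1)$ outside a set of measure $O(\varepsilon)$, whose trajectories depend continuously on $a$ and satisfy
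$$X^{\varepsilon,a}=X^*+\varepsilon Y_a+o(\varepsilon),$$
uniformly in $t\in[0,N]$ and in $a$.

**Proof.** Divide $[0,N]$ into equal cells. In each cell, place consecutive intervals of relative lengths $\varepsilon a_1,\dots,\varepsilon a_n$, and let $E_i$ be the union of the $i$th intervals. Use $(u_i,v_i)$ on $E_i\cap I_i$ and $(u^*,1)$ elsewhere.

For any integrable $\Delta$, the integral $\int_0^t(1_{E_i}-\varepsilon a_i)\Delta\,ds$ tends to zero with the mesh, uniformly in $t$ and $a$. This is clear for continuous $\Delta$ and follows in general by density. Choose the mesh, depending only on $\varepsilon$, so that these integrals have norm at most $\varepsilon^2$ for $\Delta=\Delta_i$. Then $X=X^{\varepsilon,a}$ satisfies
$$X(t)-X^*(t)=\int_0^t v[\mathbf f(X,u)-\mathbf f(X^*,u)]\,ds+\varepsilon\int_0^t\Delta_a\,ds+O(\varepsilon^2).$$
Gronwall's inequality gives existence on $[0,N]$ and $X-X^*=O(\varepsilon)$. The control has been changed on a set of measure $O(\varepsilon)$, so the first integral equals $\int_0^t\mathbf f_X(X-X^*)\,ds+o(\varepsilon)$. A second use of Gronwall's inequality gives the expansion. For fixed $\varepsilon$, the sets $E_i$ vary continuously in measure with $a$, which gives the continuity. □

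Define the linear function
$$\Lambda(a)=\int_0^N\big[(SD\ell_x-Rq_x)y_a+S\Delta_a^c-R\Delta_a^z\big]dt-\int_0^ND\Phi_xy_a\,dS. \tag{14}$$

**Lemma 4.3.** Let $\varepsilon_j\downarrow0$ and $a^j\to a$. Suppose that the trajectories $X_j=X^{\varepsilon_j,a^j}$ satisfy $x_j(N)=x^*(N)$. Continue them after $N$ with the control $(u^*,1)$, and let $g_j$ be their costs. Then, for every selection $\sigma$,
$$\limsup_j\frac{g_j-g(u^*)}{\varepsilon_j}\le\Lambda(a)+Q^\sigma(y_a). \tag{15}$$

**Proof.** We omit the subscript $a$. We have $y(N)=0$, and $x_j=x^*$ after $N$. Hence $(x_j-x^*)/\varepsilon_j\to y$ uniformly on $[0,\infty)$. Let $\tau_j$ and $\tau$ be the crossing times of $x_j$ and $x^*$. By (5),
$$g_j-g(u^*)=E[C_j(\tau)-C(\tau)]+E[C_j(\tau_j)-C_j(\tau)]. \tag{16}$$

*First term.* Uniformly on $[0,N]$,
$$(C_j-C)/\varepsilon_j\to\gamma+D\Phi_xy-D\Phi\zeta,$$
and this limit vanishes at $t=0$. For $N\le t\le\infty$,
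$$C_j(t)-c_j(N)=e^{z(N)-z_j(N)}[C(t)-c(N)]. \tag{17}$$
The first term of (16), divided by $\varepsilon_j$, therefore tends to
$$-\int_0^N(\gamma+D\Phi_xy-D\Phi\zeta)\,dS+S(N)\gamma(N)-R(N)\zeta(N).$$
By (9), $dR=-SD\ell\,dt+D\Phi\,dS$. Integration by parts turns the limit into
$$\int_0^N[S\dot\gamma+SD\ell\zeta-R\dot\zeta]\,dt-\int_0^ND\Phi_xy\,dS.$$
This equals $\Lambda(a)$, because $\dot\gamma=D\ell_xy-D\ell\zeta+\Delta^c$ and $\dot\zeta=q_xy+\Delta^z$.

*Second term.* If $\Theta\equiv\infty$, this term and $Q^\sigma$ both vanish. Otherwise, let $w_j=-\dot C_j$. On $[0,N]$, the $w_j$ are uniformly bounded and converge to $w$ in measure. After $N$, they are constant multiples of $w$, with factors tending to 1. Thus $w_j\to w$ in $L^1(0,\infty)$, and (7) holds for $X_j$. By (8), the second term is
$$\int_0^\infty w_j(S-S_j)\,dt.$$

Let the ball of radius $r$ contain all the paths $x_j$ and $x^*$ on $[0,N]$. Since they agree after $N$, we have, for all $t\ge0$,
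$$|F(m_j(t,\xi),\xi)-F(m(t,\xi),\xi)|\le\kappa(\xi)\bar h(r,\xi)\sup_s|x_j(s)-x^*(s)|. \tag{18}$$
So $S-S_j=O(\varepsilon_j)$ uniformly in $t$. The second term, divided by $\varepsilon_j$, is therefore
$$E\int_0^\infty w(t)\,\frac{F(m_j(t,\xi),\xi)-F(m(t,\xi),\xi)}{\varepsilon_j}\,dt+o(1). \tag{19}$$

Fix $(t,\xi)$ and put $\eta(s,k)=h_{k,x}(x^*(s),\xi)y(s)$. Uniformly for $s\le t$,
$$h_k(x_j(s),\xi)=h_k(x^*(s),\xi)+\varepsilon_j\eta(s,k)+o(\varepsilon_j).$$
Maximizers of the left side can accumulate only in $A(t,\xi)$. Hence
$$(m_j-m)/\varepsilon_j\to\max_{A(t,\xi)}\eta.$$
As $F(\cdot,\xi)$ is Lipschitz, every cluster point of the integrand in (19) has the form
$$w(t)\,\varphi\max_{A(t,\xi)}\eta,\qquad \varphi\in J(t,\xi). \tag{20}$$
If $w(t)\ge0$, this is at most $Q_{t,\xi}(y)$ by definition. If $w(t)<0$, it is at most $w(t)\varphi\,\eta(\sigma(t,\xi))\le Q_{t,\xi}(y)$. Fatou's lemma, with the integrable majorant supplied by (18), proves (15). □

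## 5. Minimum Principle

Define
$$\mathcal L^*(t)=R(t)/D(t),$$
$$\mathcal H(u,x,\alpha,\lambda,\mathcal L,S)=\alpha\{SL(x,u)+(S\Phi(x)-\mathcal L)q(x,u)\}+\lambda f(x,u).$$
When $S\equiv1$, these are the cost-to-go and the Hamiltonian of Ref. 1.

Given $\alpha\ge0$, a row vector $\mu^0$, and a locally finite measure $\omega$, let $\mu$ be the solution of the linear equation
$$\mu(t)=\mu^0-\int_0^t[\mu f_x+\alpha(SD\ell_x-Rq_x)]\,ds+\alpha\int_0^tD\Phi_x\,dS-\alpha\,\omega([0,t]). \tag{21}$$
It is right-continuous and locally of bounded variation. With $\lambda=\mu/D$, put
$$\begin{aligned}H(t,u)&=\mu f(x^*,u)+\alpha SD\,\ell(x^*,u)-\alpha R\,[\rho+q(x^*,u)]\\&=D\,[\mathcal H(u,x^*,\alpha,\lambda,\mathcal L^*,S)-\alpha\rho\mathcal L^*].\end{aligned} \tag{22}$$
Integrating $d(\mu y_a)$ over $(0,N]$, and using (13), (14), (21), and $y_a(0)=0$, we obtain
$$\alpha\Lambda(a)+\alpha\int_{[0,N]}d\omega\,y_a+\mu(N)y_a(N)=\sum_ia_i\int_{I_i}[v_iH(t,u_i)-H(t,u^*(t))]\,dt. \tag{23}$$

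**Theorem 5.1.** Assume B1. Let $(u^*,x^*)$ be an optimal pair of finite cost satisfying B2. Then, for every selection $\sigma$, there exist a constant $\alpha\ge0$, a record measure $\omega$ for $\sigma$, and a right-continuous function $\lambda:[0,\infty)\to\mathbb R^p$, locally of bounded variation, with the following properties.

(i) For almost every $t$,
$$\begin{aligned}\mathcal H(u^*(t),x^*(t),\alpha,\lambda(t),\mathcal L^*(t),S(t))&=\min_{u\in U}\mathcal H(u,x^*(t),\alpha,\lambda(t),\mathcal L^*(t),S(t))\\&=\alpha\rho\mathcal L^*(t).\end{aligned}$$

(ii) As measures on $(0,\infty)$, with coefficients evaluated along the optimal pair,
$$d\lambda=[-\mathcal H_x+(\rho+q)\lambda]\,dt+\alpha\Phi_x\,dS-\alpha D^{-1}d\omega.$$

(iii) $(\alpha,\lambda(0))\ne0$.

**Proof.** *Step 1: separation.* Fix $N$ and finitely many $(I_i,u_i,v_i)$ as in Section 4. Put
$$G(a)=\Lambda(a)+Q^\sigma(y_a),\qquad e(a)=y_a(N).$$
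The function $G$ is sublinear and $e$ is linear. We claim that there is $(\alpha,\beta)\neq0$, with $\alpha\ge0$, such that
$$\alpha G(a)+\beta e(a)\ge0\qquad\text{for all }a\in\mathbb R^n_+. \tag{24}$$
If the convex cone $e(\mathbb R^n_+)$ is not all of $\mathbb R^p$, it lies in a closed half-space, and we take $\alpha=0$.

Otherwise, choose preimages in $\mathbb R^n_+$ of the coordinate vectors and of their negatives. Combine them using the positive and negative parts of the coordinates of $b\in\mathbb R^p$. This gives a continuous map $\iota:\mathbb R^p\to\mathbb R^n_+$ with $e(\iota(b))=b$ and $\iota(0)=0$.

Let $a\ge0$ satisfy $e(a)=0$. By Lemma 4.2, the map
$$b\mapsto b-\varepsilon^{-1}\big[x^{\varepsilon,\,a+\iota(b)}(N)-x^*(N)\big]$$
is continuous on the closed unit ball and tends to zero uniformly as $\varepsilon\to0$. Brouwer's theorem gives fixed points $b_\varepsilon$, and $b_\varepsilon\to0$. The corresponding trajectories meet $x^*$ at time $N$. Optimality and Lemma 4.3 now give $G(a)\ge0$.

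The convex set $\{(s,e(a)):a\ge0,\ s>G(a)\}$ therefore omits the origin. Separating it from the origin proves (24).

*Step 2: one measure for finitely many variations.* The linear functions
$$a\mapsto\alpha\Lambda(a)+\alpha\langle\omega,y_a\rangle+\beta e(a),\qquad\omega\in\mathcal M, \tag{25}$$
have coefficient vectors forming a compact convex subset of $\mathbb R^n$. This set meets $\mathbb R^n_+$. If it did not, strict separation would give $a\ge0$ at which the maximum of (25) over $\mathcal M$ is negative, contrary to (24) and Lemma 4.1.

Fix $\omega\in\mathcal M$ for which (25) is nonnegative on $\mathbb R^n_+$. Choose $\mu^0$ in (21) so that
$$\mu(N)=\beta+\alpha\int_{(N,\infty)}(N+1-t)^+\,d\omega(t).$$
Then (25) is the left side of (23). Hence
$$\int_I[vH(t,u)-H(t,u^*(t))]\,dt\ge0 \tag{26}$$
for each of the chosen triples $(I,u,v)=(I_i,u_i,v_i)$. If $\alpha=0$, then $\mu(N)=\beta\neq0$, so $\mu^0\ne0$. Keeping $\omega$ fixed, we may thus scale so that $\alpha+|\mu^0|=1$.

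*Step 3: compactness.* The set
$$Z=\{(\alpha,\mu^0):\alpha\ge0,\ \alpha+|\mu^0|=1\}\times\mathcal M$$
is compact and does not depend on $N$. For a bounded interval $I$ and a point $(u,v)$, the left side of (26) is continuous on $Z$. To see this, let $M$ be the fundamental matrix of $\dot y=f_xy$. By variation of constants in (21), that side is a linear function of $(\alpha,\mu^0)$ minus $\alpha\langle\omega,\tilde y\rangle$, where
$$\tilde y(s)=M(s)\int_{I\cap[s,\infty)}M(t)^{-1}[vf(x^*(t),u)-f(x^*(t),u^*(t))]\,dt.$$
The function $\tilde y$ is continuous with compact support, so it belongs to $\mathcal Y$.

Each inequality (26) thus defines a closed subset of $Z$. By Step 2, these subsets have the finite intersection property. Some $(\alpha,\mu^0,\omega)\in Z$ therefore satisfies (26) for all $(I,u,v)$.

*Step 4: pointwise conditions.* Apply Lebesgue's differentiation theorem for $(u,v)$ in a countable dense subset of $U\times[1/2,2]$, and then use continuity in $(u,v)$. For almost every $t$, we get
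$$vH(t,u)\ge H(t,u^*(t))\qquad\text{for all }(u,v)\in U\times[1/2,2].$$
Taking $u=u^*(t)$ with $v=1/2$ and $v=2$ gives $H(t,u^*(t))=0$. Taking $v=1$ gives $H(t,u)\ge0$. By (22), this is (i).

Equation (21), written for $\lambda=\mu/D$, is (ii). If $\alpha=0$, then $\lambda(0)=\mu^0\ne0$, which proves (iii). Finally, $\omega$ is a record measure by Lemma 4.1. □

**Remark 5.1.** If $\Theta\equiv\infty$, then $S\equiv1$, $\omega=0$, and $\lambda$ is absolutely continuous. We obtain conclusions (i)–(iii) of Theorem 5.1 in Ref. 1, together with the value of the Hamiltonian, for every optimal pair of finite cost. With or without a threshold, $\alpha=0$ removes both measure terms from (ii). Then $\lambda$ never vanishes and is an abnormal multiplier of the system (1) alone. In contrast with a state constraint, the threshold creates no additional degenerate multipliers.

**Remark 5.2.** The proof uses only trajectories close to $x^*$. The data therefore need only be defined for $x$ in an open set containing this trajectory, with compact subsets replacing the balls in B1.

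The record measure has an economic meaning. A small rise in the record standing at time $t$ raises the probability of having crossed the threshold by then, at a rate given by its density. The saving $w(t)\,dt$ is lost in that event. Formula (12) charges this expected loss to the dates at which the record was attained. For a single deterministic, strictly increasing output and differentiable $F$, the only such date is $t$ itself, and $d\omega=wF'(m)h_x\,dt$.

When the record is tied and delay is valuable, the charge is shared among the tied dates in a way that the theorem chooses. When delay is costly, the conditions must hold for every choice among them. The next result shows that, for differentiable $F$, these conditions retain all the first-order information in our variations.

**Proposition 5.1.** Assume B1, and let $F(\cdot,\xi)$ be differentiable for every $\xi$. Let $(u^*,x^*)$ be admissible, have finite cost, and satisfy B2. Suppose that, for every $\sigma$, conditions (i)–(ii) hold with $\alpha=1$, some $\lambda$, and some record measure for $\sigma$. Then, along every sequence as in Lemma 4.3, $(g_j-g(u^*))/\varepsilon_j$ has a nonnegative limit.

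**Proof.** By the measurable maximum theorem, we can choose $\sigma(t,\xi)$ to maximize $\eta$ on $A(t,\xi)$. Then (20) equals $Q_{t,\xi}(y_a)$. Dominated convergence shows that the limit exists and equals $\Lambda(a)+Q^\sigma(y_a)$. This is at least $\Lambda(a)+\langle\omega,y_a\rangle$. The latter is nonnegative by (23) and (i), because $y_a$ vanishes from $N$ onward. □

Now take a single output $h(x)$ and no parameter $\xi$. Call $t_1>0$ an *isolated peak standing until* $t_2\in(t_1,\infty]$ if $h(x^*(t))<h(x^*(t_1))$ for all $t\in[0,t_2)\setminus\{t_1\}$, and $m(t)>m(t_1)$ for all $t>t_2$.

**Corollary 5.1.** In the setting of Theorem 5.1, let $t_1$ be such a peak, and let $F$ be differentiable at $m(t_1)$.

(a) The jump of the adjoint variable is
$$\lambda(t_1)-\lambda(t_1-)=\alpha\,\frac{F'(m(t_1))}{D(t_1)}\,[C(t_2)-C(t_1)]\,h_x(x^*(t_1)). \tag{27}$$

(b) Suppose also that $U=\mathbb R^d$, $f=f_0(x)+B(x)u$, $L=L_0(x)+|u|^2/2$, and $q=q(x)$. If $B(x^*(t_1))$ has rank $p$, $h_x(x^*(t_1))\ne0$, and $F'(m(t_1))>0$, then $C(t_2)\ge C(t_1)$.

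**Proof.** We have $A(t)=\{t_1\}$ for $t_1<t<t_2$, and $t_1\notin A(t)$ for $t\notin[t_1,t_2]$. Hence
$$\omega(\{t_1\})=F'(m(t_1))\,h_x(x^*(t_1))\int_{t_1}^{t_2}w\,dt.$$
Since $S$ is continuous, (ii) and (6) give (a).

In case (b), $F'(m(t_1))>0$ implies that $S>0$ near $t_1$. Condition (i) gives $\alpha Su^*=-B^\top\lambda^\top$ almost everywhere. If $\alpha=0$, the rank condition forces $\lambda=0$ near $t_1$, contrary to Remark 5.1. So we may take $\alpha=1$.

Near $t_1$, the derivative of $h(x^*(t))$ then equals $h_x(f_0-BB^\top\lambda^\top/S)$ almost everywhere. This function has one-sided limits at $t_1$, and by (27) its jump is
$$\frac{F'(m(t_1))\,|h_xB|^2}{D(t_1)S(t_1)}\,[C(t_1)-C(t_2)].$$
At a maximum the jump is nonpositive, which proves (b). □

Thus, under the conditions of (b), an optimal path has no isolated peak if delay is always valuable ($w>0$). A record set after time 0 is either broken at once or attained again while it stands. In such problems, tied records cannot be dismissed as exceptional.

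## 6. Necessity of a Bounded Density

Fix any law on $(-\infty,\infty]$, and let $F(\theta)=P[\Theta<\theta]$. Consider the problems of Section 2 in which $\Theta$ has this law and is independent of $\xi$, and in which $\bar h(r,\cdot)$ is bounded for each $r$. In this class, B1 says exactly that $F$ is Lipschitz.

**Theorem 6.1.** The following statements are equivalent.

(a) $F$ is Lipschitz on $\mathbb R$.

(b) For every problem in this class and every optimal pair of finite cost satisfying B2, condition (i) of Theorem 5.1 holds for some $\alpha\ge0$ and some $\lambda\in L^1_{\rm loc}([0,\infty))$, not both zero.

If (a) fails, then (b) fails for a problem with $p=K=2$, $\rho=1$, and data of class $C^\infty$ in $(x,u)$.

**Proof.** Theorem 5.1 shows that (a) implies (b). Suppose that (a) fails.

For each $n\ge1$, choose $\theta'<\theta''$ with $F(\theta'')-F(\theta')>6\cdot4^n(\theta''-\theta')$. The function $F$ is nondecreasing and left-continuous, hence lower semicontinuous. So $F(\theta)-6\cdot4^n\theta$ attains its minimum on $[\theta',\theta'']$ at some $\theta_n<\theta''$. With $\delta_n=\theta''-\theta_n$, we get
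$$F(\theta_n+y)-F(\theta_n)\ge6\cdot4^n\min(y,\delta_n)\qquad(y\ge0). \tag{28}$$
In particular, $F(\theta_n)<1$.

Let $I_n=(2^{-n},2^{1-n})$. Choose a smooth function $\chi_n$ that is positive on $I_n$ and zero elsewhere. Scale it so that $\chi_n\le\delta_n$ and the $C^n$ norm of $2^n\chi_n$ is at most $2^{-n}$. Let $\chi_0$ be smooth, bounded, positive on $(1,\infty)$, and zero elsewhere. The functions
$$b=\sum_{n\ge0}\chi_n,\qquad \tilde b=\sum_{n\ge1}2^n\chi_n$$
are smooth, and $0\le\tilde b\le1/2$. Consider the problem
$$\dot x_1=1,\qquad \dot x_2=b(x_1)u,\qquad x^0=0,\qquad U=[-1,1],$$
$$\rho=1,\qquad q=0,\qquad \Phi=2,\qquad L=1-\tilde b(x_1)u,$$
$$h_1=\theta_\xi+x_2,\qquad h_2=\theta_\xi-x_2,\qquad P[\xi=n]=2^{-n}\quad(n\ge1).$$
Here $w=e^{-t}(1+\tilde bu)$, so every admissible pair satisfies (7). For $u\equiv0$, the survival function is the constant
$$S_0=1-\sum_{n\ge1}2^{-n}F(\theta_n)>0.$$
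For any control, (5) and (8) give
$$g(u)-g(0)=\int_0^\infty e^{-t}(S_0-S)\,dt-\sum_{n\ge1}2^n\int_{I_n}e^{-t}S\,\dot x_2\,dt. \tag{29}$$

Let $y=\max_{[0,1]}|x_2|$. We have $S\le S_0$, and $m(t,n)\ge\theta_n+y$ for $t\ge1$. By (28), the first integral in (29) is at least
$$\frac6e\sum_{n\ge1}2^n\min(y,\delta_n).$$
The integral over $I_n$ is at most $\delta_n$ in absolute value, since $|\dot x_2|\le\delta_n$ there. It is also at most $2y$ in absolute value, by the second mean value theorem, since $e^{-t}S$ is nonincreasing with values in $[0,1]$. The sum in (29) is therefore at most $2\sum2^n\min(y,\delta_n)$. As $6/e>2$, the control $u^*\equiv0$ is optimal.

Suppose that (i) holds along this pair. The Hamiltonian is
$$\alpha S_0(1-\tilde bu)+\lambda_1+\lambda_2bu.$$
It is minimized at $u=0$ only if $\lambda_2b=\alpha S_0\tilde b$. Thus, almost everywhere, $\lambda_2=\alpha S_02^n$ on $I_n$ and $\lambda_2=0$ on $(1,\infty)$. Each $I_n$ contributes $\alpha S_0$ to $\int_0^1\lambda_2\,dt$, so integrability forces $\alpha=0$ and $\lambda_2=0$. The last equality in (i) then gives $\lambda_1=0$. Hence (b) fails. □

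## 7. Extremal Steady States

Take a single output $h(x)$, no parameter $\xi$, and a Lipschitz $F$. Let $f(\hat x,\hat u)=0$ and $x^0=\hat x$, so that the constant trajectory stays at its record level. With all data evaluated at $(\hat x,\hat u)$, suppose that $r=\rho+q>0$, that $h_x\ne0$, and that $F'(h(\hat x))$ exists and is positive. Put
$$\hat S=1-F(h(\hat x))>0,\qquad \hat\varphi=F'(h(\hat x))/\hat S,\qquad \hat{\mathcal L}=\ell/r,$$
and write $\hat{\mathcal H}(u,x,\lambda)=\mathcal H(u,x,1,\lambda,\hat{\mathcal L},1)$.

**Proposition 7.1.** Suppose in addition that $\hat u$ is interior to $U$, that $f,L,q$ are differentiable in $u$, and that $f_u(\hat x,\hat u)$ has rank $p$. If the constant pair is optimal, then there are $\hat\lambda$ and a scalar $\hat\nu$ such that
$$\hat{\mathcal H}(\hat u,\hat x,\hat\lambda)=\min_{u\in U}\hat{\mathcal H}(u,\hat x,\hat\lambda), \tag{30a}$$
$$\hat{\mathcal H}_x(\hat u,\hat x,\hat\lambda)+\hat\nu\,h_x(\hat x)=r\hat\lambda, \tag{30b}$$
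$$0\le\hat\nu\le\hat\varphi\,[\rho\Phi(\hat x)-L(\hat x,\hat u)]. \tag{30c}$$
In particular, $\rho\Phi(\hat x)\ge L(\hat x,\hat u)$.

**Proof.** Along the pair, $D=e^{-rt}$, $S=\hat S$, $\mathcal L^*=\hat S\hat{\mathcal L}$, and $A(t)=[0,t]$. Also $w=e^{-rt}\hat w$, where $\hat w=\rho\Phi-L$. So the cost is finite and B2 holds.

Condition (i) gives $\mathcal H_u=0$. By the rank condition and right-continuity, $\lambda(t)=\alpha\hat S\hat\lambda$, with $\hat\lambda$ independent of $t$ and $\sigma$. By (iii), we may take $\alpha=1$. Then (i) gives (30a), and (ii) reads
$$d\omega=\hat S\,(r\hat\lambda-\hat{\mathcal H}_x)\,e^{-rt}dt\qquad\text{on }(0,\infty). \tag{31}$$
The right side does not depend on $\sigma$.

Suppose that $\hat w<0$. The selection $\sigma(t)=0$ gives $\omega=0$ on $(0,\infty)$. The selection $\sigma(t)=t$ gives $d\omega=\hat S\hat\varphi\hat w\,h_xe^{-rt}dt\ne0$. These cannot both satisfy (31), so $\hat w\ge0$.

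By (12), $\omega$ is now $h_x$ times a nonnegative measure on $[0,\infty)$ of total mass $\hat S\hat\varphi\hat w/r$. Hence (31) gives (30b) with $\hat\nu\ge0$. The part of this measure on $(0,\infty)$ has mass $\hat S\hat\nu/r$, which gives (30c). □

The steady-state relations of Ref. 1 correspond to $\hat\nu=0$. With a threshold, $\hat\nu$ may range over an interval. This is a multidimensional counterpart of the equilibrium intervals of Tsur and Zemel (Ref. 8). The proof also shows why Theorem 5.1 is stated for every selection: two of them were needed to exclude $\hat w<0$.

As an illustration, consider the innovation model of Ref. 1. The size $x>0$ of a research department obeys $\dot x=u-\delta x$, with $u\ge0$, and
$$L=a_0+a_1x+a_2u^2,\qquad q=a_3x,\qquad \Phi=(a_0/\rho)e^{-x},$$
where all constants are positive. Suppose that the breakthrough also occurs as soon as $x$ exceeds an unknown critical size. Let this size have a bounded continuous density that is positive at the initial size $x^0>0$.

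By Remark 5.2, Proposition 7.1 applies with $h(x)=x$. Since $\rho\Phi(x^0)<a_0<L(x^0,\delta x^0)$, keeping the department at size $x^0$ is never optimal. This remains true when $x^0$ is an extremal steady state of the model without a threshold, however small the density at $x^0$ may be.
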